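# How Accurate Can a Prioritized Default Theory Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prioritized default theory answers a query by adopting the first of its defaults that is consistent with the facts and settles the question. Greiner and Schuurmans showed how to improve the ordering of a given set of defaults. This paper asks how close such a theory can come to the accuracy of a Bayesian reasoner when the defaults themselves are chosen as well as possible. Suppose there are $n$ defaults and the evidence about an individual carries at most $b$ bits. Let $L=\ln(n/b)$ grow, with $b\ge5\ln L$. For yes/no queries, the worst-case shortfall is $(\kappa+o(1))/L$, where $\kappa=0.1392\ldots$. For queries with $K\to\infty$ possible answers, it is $(1+o(1))\ln\min(K,L)/L$. A sampling algorithm, Juries, attains both bounds without knowing the query distribution. If an answer may combine several defaults, then any Bayesian network can be compiled, in polynomial time, into a theory with $O(\log b+1/\epsilon)$ defaults whose expected shortfall on yes/no queries is at most $\epsilon$.

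## 1 Introduction

Defaults let a reasoner act on incomplete information without calculating probabilities. Told only that Zelda is an elephant, it concludes that she is gray. Told that she is also an albino, it uses a default of higher priority and concludes that she is white. Greiner and Schuurmans [GS94] proposed judging such a system by its *expected accuracy*. Their OptAcc algorithm reorders a given set of defaults until this accuracy is close to a local optimum.

Their criterion also allows the formalism itself to be judged. The most accurate reasoner conditions on its evidence and returns the most probable answer. Call a system's shortfall from this standard its *regret*. Suppose a designer knows the domain perfectly and may write any $n$ defaults, in any order. How much regret must remain? No learning method can remove this part of the error.

It is not obvious that the regret can even approach zero, as a short list of defaults must serve a vast number of overlapping bodies of evidence. We show that it does, and find the rate together with its leading constant. The table shows what is needed to guarantee a small regret $\epsilon$ on yes/no queries, when the evidence carries at most $b\ge5\ln(1/\epsilon)$ bits.

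| How answers are produced | Number of defaults |
|---|---|
| First applicable default [GS94, §2.2] | $b\,e^{(\kappa+o(1))/\epsilon}$, necessary and sufficient |
| First applicable *set* of defaults [GS94, §4.2] | $(1+o(1))\left(\log_2 b+\frac{\kappa}{\epsilon\ln2}\right)$, necessary and sufficient |
| Vote among the applicable defaults | $O(b/\epsilon^2)$ suffice |
| One consistent, deductively closed set of beliefs | No number suffices if $\epsilon<1/8$ |

Section 2 defines regret. Section 3 presents the Juries algorithm and the main theorem, which says that no choice of defaults does asymptotically better. Section 4 treats the other rows of the table. The proofs appear in the appendices.

**Related Research:** Three lines of work are closest to this one.

(1) Probabilistic accounts of defaults commonly use extreme probabilities [Ada75, GP96] or special "big-stepped" distributions [BDP99]. Buntine [Bun91] studies quantitative approximations in such reasoning, and Lin and Kelly [LK12] ask when qualitative revision can track conditioning exactly. The conflict between consistency and high probability goes back to Kyburg's lottery [Kyb61]. Here the distribution is arbitrary, and the object of study is the tradeoff between accuracy and the number of defaults. We know of no earlier determination of that tradeoff.

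(2) Kuželka, Davis and Schockaert [KDS15] encode Markov logic networks as possibilistic theories, which may be exponentially large. Their target is inference from the most probable *worlds*. Ours is the most probable *answer* to each query.

(3) The proofs borrow several ideas. Waiting for a rare unanimous sample recalls finite-memory testing [HC70]. Trying random sets at every density comes from [VV86], and averaging over densities to obtain a lower bound resembles [ABLP91]. The logarithmic limit on how well depth-two formulas detect a bias is known from sensitivity bounds [Bop97] and the coin problem [LSS+21]. Scheder and Tan [ST13] found the sharp sensitivity bound for monotone CNFs under the uniform measure. Our Lemma 3 is a counterpart that holds at arbitrarily low densities, and is proved by a different method.

## 2 Framework

This section defines the standard of comparison, and then the systems to be compared with it.

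### 2.1 Accuracy and Regret

Each individual has a *type*, which specifies all of its attributes. Types form a finite set $\Omega$, with a distribution $\mu$ of full support. A query about an individual is a pair $q=(E,\varphi)$. The *evidence* $E\subseteq\Omega$ contains the types compatible with the facts known about that individual. The *question* $\varphi:\Omega\to\{1,\dots,K\}$ gives the correct answer for each type. For Zelda, $E$ is the set of albino-elephant types and $\varphi$ is color.

Queries follow a distribution $P$. We assume that the evidence captures all that is known: given $q$, the individual's type has distribution $\mu(\cdot\mid E)$. Answer $a$ is therefore correct with probability
$$p_a=\mu(\varphi=a\mid E).$$
A correct answer scores 1 and a wrong answer scores 0. The response `IDK` ("I don't know") scores $p_{\tt IDK}=1/K$, the value of a blind guess. For yes/no queries this is exactly the score of [GS94]; Subsection 4.4 discusses the choice for larger $K$. The regret of a system $R$ is
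$$\mathrm{reg}(R,q)=\max_a p_a-p_{R(q)},\qquad \mathrm{reg}(R,P)=\mathbb E_{q\sim P}\,\mathrm{reg}(R,q).$$

For a positive integer $b$, call $q$ a *$b$-bit query* if $\mu(E)\ge2^{-b}$. This is a mild restriction. If individuals are drawn from $\mu$ and the evidence is a partial assignment to $v$ Boolean attributes, then the queries that violate it have total probability at most $3^v2^{-b}$.

### 2.2 Prioritized Systems

The systems of [GS94], based on THEORIST [PGA86], consist of facts and an ordered list of hypotheses (the defaults). As in their examples, we take the hypotheses and the general facts to describe one unnamed individual at a time. They may use auxiliary predicates, such as "is a normal elephant". The general facts must not exclude any type in $\Omega$.

A hypothesis then acts only through the set $h\subseteq\Omega$ of types compatible with it and the general facts. For instance, "normal elephant" is the set of types that are gray or are not elephants. Every subset of $\Omega$ arises from some hypothesis. A hypothesis is consistent with the evidence and entails the answer $a$ exactly when
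$$\emptyset\ne h\cap E\subseteq\varphi^{-1}(a).$$
In this case we say that $h$ *answers $a$*. One can picture $h\cap E$ as a jury, which returns a verdict only if it is unanimous.

The system $R=\langle h_1,\dots,h_n\rangle$ first tries the facts alone, represented by $h_0=\Omega$. It then tries $h_1,h_2,\dots$, and returns the first answer found. If there is none, it returns `IDK`.

Different questions about one individual may use different hypotheses. For example, take three equally likely types, let $E=\Omega$, and let the hypotheses be the three pairs. This system answers every yes/no question optimally. In particular, for each of the three types, it denies that the individual has that type.

The quantity we seek is
$$\mathrm{Reg}_K(n,b)=\sup_{\Omega,\mu,P}\ \min_{R=\langle h_1,\dots,h_n\rangle}\mathrm{reg}(R,P),$$
where $P$ ranges over distributions on $b$-bit queries with $K$ possible answers. The system is chosen with full knowledge of $\mu$ and $P$.

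## 3 The Juries Algorithm

Large juries are seldom unanimous, but their verdicts are reliable. A good ordering should therefore try large juries first. As the size of $h\cap E$ depends on the evidence, the list needs hypotheses of many sizes.

Figure 1 gives the construction. Each hypothesis says that the individual has the same type as some member of a random sample. The algorithm uses $\mu$ only by sampling, and does not use $P$ at all.

> **Algorithm Juries**$(\mu,n,b,K)$
>
> Let $L\leftarrow\ln(n/b)$, $\quad M\leftarrow\lfloor n/(\lceil bL\rceil+1)\rfloor$, $\quad x_0\leftarrow\frac K{K-1}(L-2\ln L)$.
>
> **For** $t=0,\dots,\lceil bL\rceil$ **do**
>
> - Let $\lambda_t\leftarrow 2^b x_0(1+1/L)^{-t}$.
> - **Repeat** $M$ times, independently: draw a $\mathrm{Poisson}(\lambda_t)$ number of types from $\mu$, and append the set of types drawn to the list.
>
> **Return** the list, padded to length $n$ with empty sets.

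**Fig. 1.** Code for Juries (for $L$ sufficiently large)

Let $c_K>0$ solve $c_Ke^{c_K+1}=K-1$, and put $\kappa=c_2/2=0.1392\ldots$.

**Theorem 1.** *Let $L=\ln(n/b)\to\infty$, with $b\ge5\ln L$. Then*

1. *for yes/no queries,*
$$\mathrm{Reg}_2(n,b)=\frac{\kappa+o(1)}{L}\,;$$
2. *if $K\to\infty$, at any rate,*
$$\mathrm{Reg}_K(n,b)=(1+o(1))\,\frac{\ln\min(K,L)}{L}\,;$$
3. *uniformly in $K\ge2$, $\ \mathrm{Reg}_K(n,b)=\Theta\big(\ln\min(K,L)/L\big)$.*

*Moreover, for every $b\ge1$, the expected regret of Juries satisfies these upper bounds on each individual $b$-bit query.* □

The condition $b\ge5\ln L$ excludes only theories whose size is doubly exponential in $b$. Inverting Part 1 gives the first row of the table.

The main difficulty is the lower bound. A designer can make hypotheses overlap, so that the failure of earlier juries carries information about later ones. The theorem shows that this cannot improve the leading constants in Parts 1 and 2. In particular, the bound applies to every ordering that OptAcc could reach, from any set of defaults.

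## 4 Issues and Extensions

This section considers other ways to resolve conflicts, the cost of consistency, answers that use several defaults, and the score given to `IDK`.

### 4.1 Related Algorithms

The exponential cost in Theorem 1 comes from letting one hypothesis decide. Suppose instead that every hypothesis that answers casts a vote, with ties giving `IDK`.

**Proposition 2.** *For every $\mu$, $b$ and $M\ge1$, there is a random collection of $(b+1)M$ hypotheses whose majority vote has expected regret at most $10/\sqrt M$ on every $b$-bit yes/no query.* □

### 4.2 Consistent Systems

The three-type example gave jointly inconsistent answers. Any approach to Bayesian accuracy must sometimes do so.

Call an arbitrary system *consistent* if, for each $E$, some type $\omega_E\in E$ agrees with all of its categorical answers under evidence $E$. Call it *closed* if, for each $E$, there is a nonempty $B_E\subseteq E$ such that it answers $a$ exactly when $\varphi\equiv a$ on $B_E$. Reasoning from one preferred subtheory [Bre89], from the conclusions common to all extensions, or from a ranking of worlds [GP96] gives a closed system.

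**Proposition 3.** *For yes/no queries, for every $b$, and with no limit on size, the worst-case regret of the best consistent system is $1/16$. That of the best closed system is $1/8$.* □

The upper bound here is the familiar calculation for the nearest-neighbor rule [CH67].

### 4.3 Combining Defaults, and Efficiency

Greiner and Schuurmans also suggest taking the hypotheses to be all subsets of $\ell$ *sub-hypotheses*, in lexicographic order. Call this a *lexicographic system*. Such systems need exponentially fewer defaults. For a succinctly described domain, the entire theory, including its facts, can be small.

**Theorem 4.** *Consider $b$-bit yes/no queries, and let $\epsilon\to0$.*

1. *If $b\ge5\ln(1/\epsilon)$, the least number of sub-hypotheses that guarantees regret at most $\epsilon$ in every domain is*
$$(1+o(1))\Big(\log_2b+\frac{\kappa}{\epsilon\ln2}\Big).$$
2. *Suppose $\mu$ is the output distribution of a Boolean circuit $G$ on uniform inputs. For any $b\ge1$, a randomized algorithm running in time polynomial in $|G|$, $b$ and $1/\epsilon$ writes a lexicographic system with the displayed number of sub-hypotheses, whose expected regret on every $b$-bit yes/no query is at most $\epsilon$.* □

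A Bayesian network whose tables contain finite binary fractions has such a circuit of polynomial size. Part 2 bounds the cost of writing the theory. Answering queries from it still requires theorem proving, which may be intractable.

### 4.4 Alternative Performance Measures

Suppose `IDK` scores $1/2$ even when $K\ge3$. An optimal reasoner now abstains whenever every $p_a<1/2$, and no number of ordinary defaults can imitate this.

Take five equally likely types, on which $\varphi$ has the values $1,1,1,2,3$. Let the evidence be, with equal probability, $\Omega$ or one of the sets $E_i=\{i,4,5\}$ for $i=1,2,3$. Abstaining on $\Omega$ loses $1/10$. But a hypothesis that answers on $\Omega$ also answers on some $E_i$, where any answer loses $1/6$. Every system thus has regret at least $1/40$. Under this score, some further device is needed, such as the rules concluding `IDK` proposed in [GS94, §4.4].

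## 5 Conclusion

Prioritized defaults can approach the accuracy of probabilistic reasoning in every finite domain. With one default per answer, the worst-case regret on yes/no queries is asymptotically $\kappa/\ln(n/b)$, and independent random juries attain it. Voting, or combining defaults, removes the exponential cost, while requiring jointly consistent answers leaves a constant gap.

Two questions remain open. For fixed $K\ge3$ we have determined the regret only up to a constant factor; the proof below gives the upper bound $(1-1/K)(c_K+o(1))/L$. Also, the lower bounds use large unstructured domains, and natural restricted classes may allow faster rates.

## A Proof of Theorem 1

### A.1 Upper Bounds

**Lemma 1.** *Let $x\ge e$. If answer $a$ is chosen with probability proportional to $v_a=e^{xp_a}-1$, the expected regret is at most $\min(c_K,\ln x)/x$.*

**Proof:** Let $p_1$ be largest, and put $d_a=x(p_1-p_a)$. The expected regret is at most $c/x$ provided that
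$$\sum_{a\ne1}(d_a-c)v_a\le c\,v_1. \tag{1}$$
We use the bound $(d-c)e^{-d}\le e^{-c-1}$, valid for all $d$.

As $v_a\le e^{-d_a}v_1$, the left side of (1) is at most $(K-1)e^{-c-1}v_1$. This proves (1) for $c=c_K$.

Now take $c=\ln x\ge1$. If $xp_1\le c$, no term on the left is positive. Otherwise $xp_1>1$, and $v_a\le xp_ae^{-d_a}e^{xp_1}$ bounds the left side by
$$xe^{-c-1}e^{xp_1}=e^{xp_1-1}\le e^{xp_1}-1\le c\,v_1.\qquad\square$$

Fix a $b$-bit query. If $h_0$ answers, the regret is zero. Otherwise consider a hypothesis from round $t$, and put $x=\lambda_t\mu(E)$. The numbers of its draws that fall in the sets $E\cap\varphi^{-1}(a)$ are independent Poisson variables with means $xp_a$. It therefore answers $a$ with probability
$$e^{-x}(e^{xp_a}-1). \tag{2}$$

The first round has $x\ge x_0$. The last has $x\le x_0$, because $(1+1/L)^L\ge2$. Let $t^*$ be the first round with $x\le x_0$. Every round up to and including $t^*$ has $x\ge x_1:=x_0/(1+1/L)$.

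For large $L$, convexity shows that each hypothesis in round $t^*$ answers with probability at least
$$Ke^{-x}(e^{x/K}-1)\ \ge\ e^{-x(1-1/K)}(1-e^{-x})\ \ge\ \tfrac12L^2e^{-L}.$$
Also $M\ge e^L/(2L)$. So the probability that round $t^*$ contains no answer is at most $e^{-L/4}$.

The hypotheses are independent. Given which one answers first, its answer therefore has probabilities proportional to (2). By Lemma 1, the expected regret is at most
$$\frac{\min(c_K,\ln x_1)}{x_1}+e^{-L/4}. \tag{3}$$
Since $x_1=(1+o(1))LK/(K-1)$ and $c_K\le\ln K$, this gives all three upper bounds on each query. Averaging over $P$ shows that some fixed list attains them for $P$.

### A.2 Tools for the Lower Bounds

Let $\mu$ be uniform on $\Omega=\{1,\dots,N\}$. We will describe a random query, beginning with a density $\alpha$ chosen uniformly from
$$\{2^{-s}:\ \lceil b/2\rceil\le s\le b-1\}.$$
There are at least $b/3$ densities. All of them lie between $2^{1-b}$ and $L^{-3/2}$.

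We let $N\to\infty$ with $n,b,K$ fixed. In both constructions below, the law of large numbers shows that, with probability tending to 1, the query has $\mu(E)\ge2^{-b}$ and answer probabilities arbitrarily close to their stated limits. Take $P$ to be its distribution conditioned on this event. The resulting errors vanish as $N\to\infty$, uniformly over all systems, and we omit them.

Fix any list $h_0,\dots,h_n$, and put $\Lambda=L+\ln L$. The first lemma will show that very large juries can be ignored.

**Lemma 2.** *For every $\theta>0$,*
$$\mathbb E_\alpha\sum_{j:\ \theta\alpha|h_j|>\Lambda}e^{-\theta\alpha|h_j|}\le\frac{12}L.$$

**Proof:** Fix $j$. As $\alpha$ varies, the values of $\theta\alpha|h_j|$ that exceed $\Lambda$ are at least $\Lambda,2\Lambda,4\Lambda,\dots$ in turn. Together they contribute at most $2e^{-\Lambda}$. The expectation is thus at most $(n+1)\cdot2e^{-\Lambda}\cdot3/b\le12/L$. □

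The next lemma controls arbitrary overlaps.

**Lemma 3.** *Let $\mathcal S$ be a family of nonempty subsets of $\Omega$, each of size at most $w$. Form a random set by including each element independently with probability $1-e^{-s}$, and let $g(s)$ be the probability that it meets every member of $\mathcal S$. For $0<s'<s$,*
$$g(s')\ge g(s)^{\rho},\qquad\text{where }\ \rho=\frac s{s'}\,e^{w(s-s')}.$$

**Proof:** Place an independent $\mathrm{Poisson}(s)$ number of points on each element. Write $X$ for the configuration and $|X|$ for its number of points. Let $U$ be the set of configurations that meet every member of $\mathcal S$, so that $g(s)=\Pr[X\in U]$. Let $\mathbb E_s$ denote expectation conditional on $X\in U$.

Call a point of $X\in U$ *pivotal* if deleting it gives a configuration outside $U$. Let $\pi(X)\le N$ count the pivotal points. A configuration in $U$ with a marked non-pivotal point is the same as a configuration in $U$ with one point added. So the Poisson identity $\mathbb E[Zf(Z)]=s\,\mathbb E[f(Z+1)]$, applied at each element, gives for bounded $f$
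$$\mathbb E_s\big[f(X)\,(|X|-\pi(X))\big]=s\sum_{\omega\in\Omega}\mathbb E_s\big[f(X+\omega)\big]. \tag{4}$$

Put $m(s)=\mathbb E_s\pi$. The probability of a configuration depends on $s$ through the factor $s^{|X|}e^{-sN}$. Differentiating, and using (4) with $f=1$ and $f=\pi$, we obtain
$$\frac{s\,g'(s)}{g(s)}=\mathbb E_s|X|-sN=m(s)$$
and
$$s\,m'(s)=\mathrm{Cov}_s(\pi,|X|)=\mathrm{Var}_s(\pi)+s\sum_\omega\mathbb E_s\big[\pi(X+\omega)-\pi(X)\big].$$

Each pivotal point is the only point in some member of $\mathcal S$. It remains pivotal unless $\omega$ lies in that member. Hence
$$\sum_\omega\big[\pi(X+\omega)-\pi(X)\big]\ge-w\,\pi(X).$$
The variance is nonnegative, so $m'\ge-wm$. Thus $m(t)\ge m(s)e^{-w(t-s)}$ for $t\ge s$.

Let $H=-\ln g$. Then $H'(s)=-m(s)/s$ and $H(\infty)=0$. Using $s/t\ge e^{-(t-s)/s}$,
$$H(s)=\int_s^\infty\frac{m(t)}t\,dt\ \ge\ \frac{m(s)/s}{w+1/s}=\frac{-H'(s)}{w+1/s}.$$
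So $se^{ws}H(s)$ is nondecreasing. This gives $H(s')\le\rho H(s)$, as claimed. □

### A.3 Lower Bound for Yes/No Queries

Put $u=1+c_2$. Since $e^u=1/c_2$, we have $u/(1+e^u)=c_2$. Let
$$\gamma=\frac u{2L},\qquad p_1=\frac{1+\gamma}2,\qquad p_2=\frac{1-\gamma}2.$$

Given $\alpha$, draw independent sets $A_1$ and $A_2$, where $A_i$ contains each type independently with probability $1-e^{-\alpha p_i}$. Let $E=A_1\cup A_2$. Let $\varphi$ equal 2 on $A_2$ and 1 elsewhere. (Randomly renaming the answers would not affect the regret of any list.)

As $N\to\infty$, we have $\mu(E)\to1-e^{-\alpha}>2^{-b}$. The probability of answer 1 exceeds that of answer 2 by a gap tending to $\gamma+O(\alpha)=(1+o(1))\gamma$. Answering 2 loses this gap, and `IDK` loses half of it.

For $X\subseteq\Omega$, define $V(X)\in\{0,1\}^{n+1}$ by setting $V_j(X)=1$ when $X$ misses $h_j$. Order these vectors lexicographically. A hypothesis answers 1 only if it meets $A_1$ and misses $A_2$. It answers 2 whenever it meets $A_2$ and misses $A_1$. So the system answers 2 if $V(A_2)<V(A_1)$, and it does not answer 1 if the two vectors are equal. The expected fraction of the gap that it loses is therefore at least
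$$D=\Pr[V(A_2)<V(A_1)]+\tfrac12\Pr[V(A_2)=V(A_1)].$$

Let $F_i(v)=\Pr[V(A_i)\le v]$. Define
$$\xi_\alpha=\frac1L+\sum_{j:\ p_2\alpha|h_j|>\Lambda}e^{-p_2\alpha|h_j|},\qquad
\rho=\frac{p_1}{p_2}\exp\frac{\gamma(\Lambda+\ln L)}{p_2}=e^u+o(1).$$
We claim that, for every $v$,
$$F_2(v)\ge F_1(v)^\rho-\xi_\alpha. \tag{5}$$

To prove this, let $Y_j=\bigcup\{h_i: i<j,\ v_i=1\}$. Then $V(X)>v$ exactly when $X$ misses $h_j\cup Y_j$ for some $j$ with $v_j=0$. So $F_i(v)$ is the probability that $A_i$ meets all of these sets. If one of them is empty, (5) is trivial.

Otherwise discard the sets for which $p_2\alpha|h_j|>\Lambda$ or $p_2\alpha|Y_j|>\ln L$. The $Y_j$ are nested, so $A_2$ misses some set of the second kind with probability at most $1/L$. Hence it misses some discarded set with probability at most $\xi_\alpha$.

The remaining sets have size at most $(\Lambda+\ln L)/(p_2\alpha)$. Applying Lemma 3 to them gives
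$$F_2(v)+\xi_\alpha\ge g(\alpha p_2)\ge g(\alpha p_1)^\rho\ge F_1(v)^\rho,$$
which proves (5).

Write $v^-$ for the predecessor of $v$, taking $F_i(v^-)=0$ for the least $v$. By the independence of $A_1$ and $A_2$,
$$D=\sum_v\big(F_1(v)-F_1(v^-)\big)\,\frac{F_2(v)+F_2(v^-)}2.$$
Apply (5). The trapezoid rule overestimates the integral of the convex function $y^\rho$, so
$$D\ge\int_0^1y^\rho\,dy-\xi_\alpha=\frac1{1+\rho}-\xi_\alpha.$$
Lemma 2 gives $\mathbb E_\alpha\xi_\alpha\le13/L$. The regret is therefore at least
$$(1-o(1))\,\frac{u}{2L(1+e^u)}=\frac{\kappa-o(1)}L.$$
This proves Part 1.

### A.4 Lower Bound for Many Answers

Let $k=\min(K,\lfloor L/\ln^2L\rfloor)$. Then $k\to\infty$ and $\ln k=(1+o(1))\ln\min(K,L)$. Fix $\zeta\in(0,1)$, and set
$$\gamma=\frac{(1-\zeta)\ln k}L,\qquad p_2=\dots=p_k=\frac{1-\gamma}k,\qquad p_1=p_2+\gamma.$$
As $k\gamma\le1/\ln L$, each of these $p_a$ is $(1+o(1))/k$.

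Put each type in $E$ independently with probability $\alpha$. Give each member of $E$, independently, the *color* $\varphi=a$ with probability $p_a$. Every response other than 1, including `IDK`, loses at least $(1-1/k)\gamma$. Since $\zeta$ is arbitrary, it suffices to show that the system answers 1 with probability $o(1)$.

*Step 1: the first jury to answer 1 is small.* Let $T$ be the first index whose hypothesis answers 1, or $\infty$ if there is none. Put
$$\nu=\frac{\Lambda p_1}{(1-p_1)(1-L^{-3/2})},\qquad r=1+\nu+\nu^{2/3}.$$
Both are $(1+o(1))L/k$, which tends to infinity.

A hypothesis $h_j$ answers 1 with probability at most $e^{-(1-p_1)\alpha|h_j|}$. By Lemma 2, the probability that $T<\infty$ and $(1-p_1)\alpha|h_T|>\Lambda$ is at most $12/L$.

Now condition on $\alpha$ and on the set of members of $E$ whose color is not 1. Each remaining type belongs to $E$ independently, with probability at most $\alpha p_1/(1-\alpha)$. Inspect the hypotheses that avoid the other colors, in list order and one type at a time, until a member of $E$ appears. The hypothesis then being inspected is $h_T$. If $(1-p_1)\alpha|h_T|\le\Lambda$, the number of further members of $E$ in $h_T$ is binomial with mean at most $\nu$. Chebyshev's inequality now gives
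$$\Pr[\,T<\infty,\ |h_T\cap E|>r\,]\le12/L+\nu^{-1/3}=o(1). \tag{6}$$

*Step 2: among small juries, another color answers first.* Condition instead on $E$, leaving the colors random. Let $T_a$ be the first $j$ such that $|h_j\cap E|\le r$ and $h_j$ answers $a$, or $\infty$ if there is none. Outside the event in (6), the system answers 1 only if $T_1<T_a$ for all $a\ge2$.

The event $T_a\le j$ depends only on the set of types of color $a$, and is increasing in that set. For $2\le a\le k$, a set with this distribution is obtained by keeping each type of color 1 with probability $p_2/p_1$. Hence
$$\Pr[T_a\le j]\ge\frac{\Pr[T_1\le j]}\sigma,\qquad\text{where }\ \sigma=(p_1/p_2)^r\le e^{r\gamma/p_2}=k^{1-\zeta+o(1)}.$$

Let $\eta=\sqrt{\sigma/(k-1)}=o(1)$. If $\Pr[T_1<\infty]<\eta$, we are done. Otherwise let $j$ be least with $\Pr[T_1\le j]\ge\eta$. Let $Z$ count the colors $a\ge2$ with $T_a\le j$. Then $\mathbb EZ\ge(k-1)\eta/\sigma=1/\eta$.

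Harris's inequality [Har60] says that an increasing event and a decreasing event of independent, totally ordered variables are nonpositively correlated. Ordering the colors with $a$ highest and $a'$ lowest, we see that it applies to the events $T_a\le j$ and $T_{a'}\le j$. Thus $\mathrm{Var}\,Z\le\mathbb EZ$, and Chebyshev's inequality gives $\Pr[Z=0]\le\eta$. Therefore
$$\Pr[\,T_1<T_a\text{ for all }a\ge2\,]\le\Pr[T_1<j]+\Pr[Z=0]\le2\eta.$$
This bound is uniform in $E$, which proves Part 2.

Finally, the queries of A.3 give $\mathrm{Reg}_K\ge(\kappa-o(1))/L$ for every $K\ge2$, since lowering the score of `IDK` cannot help a system. Along any sequence of parameters, some subsequence has $K$ bounded or $K\to\infty$. This bound handles the first case and Part 2 handles the second, which proves Part 3. □ (Theorem 1)

## B Proofs for Section 4

**Proof of Proposition 2:** For each $s=0,\dots,b$, draw $M$ hypotheses as in Figure 1, with $\lambda=2^s$. Fix a query with $\gamma=p_1-p_2>0$. Let $Y_1$ and $Y_2$ be the vote totals, and put $x_s=2^s\mu(E)$.

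The sum of $ye^{-y}$ over any doubling sequence is at most 3. So (2) gives
$$\mathbb EY_2\le M\sum_s(x_s/2)e^{-x_s/2}\le3M.$$
Every $s$ contributes nonnegatively to $\Delta=\mathbb E[Y_1-Y_2]$, and some $x_s$ lies in $[1,2]$. For that $s$, we get $\Delta\ge M\gamma x_se^{-x_s}\ge M\gamma/4$.

By independence, $\mathrm{Var}(Y_1-Y_2)\le\Delta+6M$. Chebyshev's inequality gives $\Pr[Y_1\le Y_2]\le100/(M\gamma^2)$. The expected regret is thus at most $\min(\gamma,100/(M\gamma))\le10/\sqrt M$. □

**Proof of Proposition 3:** For each $E$, draw $\omega_E$ from $\mu(\cdot\mid E)$ and take $B_E=\{\omega_E\}$. On a query with $\gamma=|p_1-p_2|$, this closed system has expected regret $\gamma(1-\gamma)/2\le1/8$. Replacing its suboptimal answers by `IDK` gives a consistent system with half that regret.

For the lower bounds, let $E=\Omega$ consist of $N\to\infty$ equally likely types. Let $\varphi$ be 1 on each type independently with probability $3/4$, and 2 otherwise. With probability $1/4$ we have $\varphi(\omega_E)=2$. A consistent system then cannot answer 1, and loses at least $1/4$. A closed system with $|B_E|=r$ has limiting regret
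$$\tfrac14\big(1-(3/4)^r+(1/4)^r\big)\ge\tfrac18.\qquad\square$$

**Proof of Theorem 4:** *Part 1.* A lexicographic system is a list of $2^\ell$ hypotheses, so Theorem 1 gives the lower bound.

Conversely, given $\langle h_1,\dots,h_n\rangle$, take the least $\ell$ with $\binom\ell{\lfloor\ell/2\rfloor}\ge n$. Then $\ell=(1+o(1))\log_2n$. Use $\ell$ new predicates as the sub-hypotheses, with the following facts:

- At most $\lfloor\ell/2\rfloor$ of these predicates hold of any individual.
- If exactly $\lfloor\ell/2\rfloor$ hold, and they form the $j$-th set of that size in lexicographic order, then $j\le n$ and the individual's type lies in $h_j$.

Larger sets of sub-hypotheses are inconsistent. Smaller sets imply nothing about the type. The new system therefore gives exactly the answers of the original list.

*Part 2.* Choose $n=b\,e^{(\kappa+o(1))/\epsilon}$ so that (3) is at most $\epsilon-3\epsilon^2$. Suppose $G$ has $m$ inputs, and let $\lambda(j)$ be the Poisson mean that Juries uses for $h_j$ (zero for padding). *Select* each pair $(j,z)$, with $z\in\{0,1\}^m$, independently with probability $1-e^{-\lambda(j)2^{-m}}$. The sets
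$$h_j=\{G(z):(j,z)\text{ is selected}\}$$
then have the distribution produced by Juries.

Implement each selection by comparing $t=O(\log(n2^m/\epsilon))$ random bits with a threshold. This changes the joint distribution by at most $\epsilon^2$ in total variation. For a fixed query, the event that the system gives a specified response is now computed from the $n2^mt$ bits by an AND/OR/NOT circuit of constant depth and size $\mathrm{poly}(n2^mt)$. Indeed, each comparison is a small DNF, "$h_j$ answers $a$" is a constant-depth combination of comparisons, and so is "$h_j$ is the first to answer".

Braverman's theorem [Bra10] states that, for each fixed depth, every $d$-wise independent distribution on bits changes the acceptance probability of a size-$S$ circuit by at most $\delta$ from its value under uniform bits, for some $d=(\log(S/\delta))^{O(1)}$. Take $\delta=\epsilon^2$, so that $d=\mathrm{poly}(m,\log b,1/\epsilon)$. At most two responses have positive regret. Using $d$-wise independent bits therefore adds at most $2\epsilon^2$ to the expected regret, which remains at most $\epsilon$.

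Generate the bits by taking one bit of each value of a random polynomial of degree less than $d$, over a binary field with $\Theta(n2^mt)$ elements and at least one element per bit. There are only $O(bL)$ different thresholds. Hence "$(j,z)$ is selected" has a circuit of polynomial size. So does the map from a set of sub-hypotheses to its rank $j$, which is a sum of binomial coefficients.

Finally, use the facts of Part 1, with auxiliary predicates for $z$ and for the gates of these circuits. State that the individual's type is $G(z)$, and replace "the type lies in $h_j$" by "$(j,z)$ is selected". These facts can be written in polynomial time. □

## References

[ABLP91] N. Alon, A. Bar-Noy, N. Linial, and D. Peleg. A lower bound for radio broadcast. *Journal of Computer and System Sciences*, 43:290–298, 1991.

[Ada75] E. W. Adams. *The Logic of Conditionals*. Reidel, 1975.

[BDP99] S. Benferhat, D. Dubois, and H. Prade. Possibilistic and standard probabilistic semantics of conditional knowledge bases. *Journal of Logic and Computation*, 9:873–895, 1999.

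[Bop97] R. B. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63:257–261, 1997.

[Bra10] M. Braverman. Polylogarithmic independence fools $AC^0$ circuits. *Journal of the ACM*, 57(5), 2010.

[Bre89] G. Brewka. Preferred subtheories: An extended logical framework for default reasoning. In *Proceedings of IJCAI-89*, 1989.

[Bun91] W. Buntine. Some properties of plausible reasoning. In *Proceedings of UAI-91*, 1991.

[CH67] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

[GP96] M. Goldszmidt and J. Pearl. Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artificial Intelligence*, 84:57–112, 1996.

[GS94] R. Greiner and D. Schuurmans. Learning an optimally accurate representation system. In *Foundations of Knowledge Representation and Reasoning*. Springer, 1994.

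[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[HC70] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41:765–782, 1970.

[KDS15] O. Kuželka, J. Davis, and S. Schockaert. Encoding Markov logic networks in possibilistic logic. In *Proceedings of UAI-15*, 2015.

[Kyb61] H. E. Kyburg. *Probability and the Logic of Rational Belief*. Wesleyan University Press, 1961.

[LK12] H. Lin and K. T. Kelly. Propositional reasoning that tracks probabilistic reasoning. *Journal of Philosophical Logic*, 41:957–981, 2012.

[LSS+21] N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi, and S. Venkitesh. A fixed-depth size-hierarchy theorem for $AC^0[\oplus]$ via the coin problem. *SIAM Journal on Computing*, 50:1461–1499, 2021.

[PGA86] D. Poole, R. Goebel, and R. Aleliunas. Theorist: A logical reasoning system for default and diagnosis. Technical Report CS-86-06, University of Waterloo, 1986.

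[ST13] D. Scheder and L.-Y. Tan. On the average sensitivity and density of $k$-CNF formulas. In *Proceedings of APPROX-RANDOM*, 2013.

[VV86] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
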